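\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{Universalization and Fiscal Capacity without Enforcement: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much morality a state needs if it cannot enforce taxes at all. There are $n$ citizens with private, bounded, i.i.d.\ incomes that can be arbitrarily low. Each evaluates a compliance rule by the payoff she would get if every other citizen adopted it independently with probability $\kappa$. Public spending is worth $\alpha>1$ per unit. An elite commits to an arbitrary anonymous fiscal contract and selects a symmetric equilibrium. As $n$ grows, maximal revenue per head vanishes if and only if $\kappa\sqrt n\to0$, and the first best can be approached if and only if $\kappa\sqrt n\to\infty$. For fixed $\kappa\in(0,1/\alpha)$, the least welfare loss is asymptotic to $(1-\kappa\alpha)\varsigma/(\kappa\sqrt{n\log n})$, where $\varsigma$ is the standard deviation of income. When $\kappa\sqrt n$ has a finite limit, we find the exact limiting Laffer curve for contracts that raise a fixed sum or nothing. In a Mirrlees economy with finitely many skill levels, the same threshold decides whether nearly first-best allocations with equal consumption can be implemented.
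\end{abstract}
\end{frontmatter}

\section{Introduction}

Can a state be financed by consent alone? Economic theories of fiscal capacity usually start from the power to detect and punish evasion \citep{besley2009}. Contractual theories add a civic motive for paying \citep{besley2020}. \citet{munoz2025} grounds that motive in universalization: a citizen asks what would happen if others complied as she does, and gives this question a weight $\kappa$. With a proportional tax and full spending on a public good of marginal value $\alpha$, he finds a fiscal capacity of $c/[4(1-\kappa\alpha)]$, where $c$ is the intensity of enforcement.

In that formula morality multiplies coercion, and capacity disappears with $c$ whenever $\kappa\alpha<1$. The same paper notes that the evolutionary foundations of universalization may deliver a $\kappa$ near zero in large anonymous societies. Both observations cast doubt on morality as an \emph{origin} of the state. They leave open what the best fiscal institution can do.

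We study this question with no enforcement, private incomes and $\alpha>1$. Incomes are i.i.d., bounded and possibly close to zero. The elite may commit to any anonymous contract, and we consider the best symmetric equilibrium. Each of the $n$ citizens imagines that the others adopt her rule independently with probability $\kappa$. What matters turns out to be
\[
\lambda=\kappa\sqrt n .
\]
A rule that conceals $d$ per head lowers average contributions by $\kappa d$ in the citizen's thought experiment. Sampling noise in average income is of order $1/\sqrt n$. The index $\lambda$ compares the two.

The analysis gives three main results. First, over all contracts, revenue per head must vanish exactly when $\lambda\to0$, and the first best can be approached exactly when $\lambda\to\infty$ (Theorem~\ref{thm:law}). Any fixed $\kappa>0$ is therefore enough in a large society. We also obtain the least welfare loss, including its leading constant.

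Second, when $\lambda$ has a finite limit, we solve the problem exactly in the limit for \emph{levies}, which are contracts that raise a fixed sum or nothing (Theorem~\ref{thm:levy}). The bound is approached by a simple institution. Citizens deposit pledges up to a ceiling, and the deposits are returned if their total is too small. The resulting Laffer curve depends on the income distribution through one coefficient of variation, and inequality lowers it.

Third, the law extends to general private information with finitely many types (Theorem~\ref{thm:general}). If $\lambda$ stays bounded, only rules that are incentive compatible for selfish agents can be implemented with probability tending to one. If $\lambda\to\infty$, strict cyclical monotonicity suffices, provided the rule has budget slack and improves on autarky. In the economy of \citet{mirrlees1971}, this removes the conflict between equality and efficiency in the limit.

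The positive results require citizens to imagine that a \emph{share} of society follows them. This is how \citet{munoz2025} describes his model, but his formal utility lets everyone follow with probability $\kappa$ and no one otherwise. The two versions give the same behavior under his linear policies. We show that they differ under general contracts. In the all-or-nothing version with fixed $\kappa<1/\alpha$, revenue per head vanishes whatever the contract (Proposition~\ref{prop:allornothing}).

\paragraph*{Related literature}
Homo Moralis preferences are due to \citet{alger2013,alger2016}. We use the $n$-player form with independent adoption of type-contingent rules, as in \citet{fosgerau2026}, who study Pigovian taxes and quotas. \citet{munoz2022} derives optimal linear and nonlinear income taxes for such agents. The idea that universalization is powerful near a threshold appears in \citet{alger2022} for elections and in \citet{levine2020} for moral judgment. Here the threshold is designed, and we optimize over contracts. To our knowledge, the square-root law for Homo Moralis, the exact loss and the Laffer curve below are new.

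Our upper bounds build on the insight that an individual's influence in a large group is typically of order at most $1/\sqrt n$ \citep{mailath1990,alnajjar2000}. \citet{sugaya2026} develop related limits for repeated games. Our contracts combine provision points \citep{bagnoli1989}, proportional rebates \citep{marks1998}, group penalties \citep{holmstrom1982} and tail tests \citep{mirrlees1999}.

Theorem~\ref{thm:general} uses the potential of \citet{rochet1987} and the link between cyclical monotonicity and undetectable deviations \citep{rahman2024}. \citet{piketty1993} reaches the first best when the realized distribution of skills is known, and \citet{jackson2007} overcome incentive constraints by linking many decisions of one agent. Our citizens have independent types and act once. The linking takes place inside their moral reasoning.

Section~\ref{sec:model} presents the model. Section~\ref{sec:capacity} derives fiscal capacity and solves the elite's problem. Section~\ref{sec:ext} contains the extensions, Section~\ref{sec:disc} discusses scope, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

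\section{Baseline Model}\label{sec:model}

The economy has an elite and $n\ge2$ citizens. Citizen $i$ privately observes her income $w_i$ and pays $x_i\ge0$. Revenue per head is $X=\frac1n\sum_i x_i$, of which $G\in[0,X]$ is spent on a public good.

\subsection{Policy and institutions}

We keep the spending technology of \citet{munoz2025}. Given institutional quality $\sigma\in(0,1)$, the elite retains a fraction $\theta=1/(1+\sigma)$ of diverted revenue, and citizens recover $s=\sigma\theta$. Each citizen's benefit from the budget is
\[
V=\alpha G+s(X-G),
\]
and her material payoff is $w_i-x_i+V$. The elite receives $\alpha_EG+\theta(X-G)$, where $\alpha_E\ge0$. If $G=gX$, then $V=\varphi(g)X$ with $\varphi(g)=g\alpha+(1-g)s$.

\begin{assumption}\label{ass}
The public good is worth more than it costs: $\alpha>1$. Incomes are i.i.d.\ with a known distribution $F$, whose support has minimum $0$ and maximum $\bar w\in(0,\infty)$.
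\end{assumption}

We write $\mu$ and $\varsigma$ for the mean and standard deviation of income. Note that $0\le V\le\alpha X$. The first best collects all income and spends it on the public good, for an expected surplus of $(\alpha-1)\mu$ per citizen.

\begin{definition}[Fiscal contract]
A \emph{contract} specifies a standard Borel message space, a nonempty set $M(w)$ of messages available at each income $w$, and a measurable rule that maps message profiles to lotteries over $(x_1,\dots,x_n,G)$. The rule treats citizens symmetrically. There is no enforcement:
\begin{enumerate}
\item $M(w')\subseteq M(w)$ whenever $w'\le w$;
\item a citizen who sends a message in $M(w)$ never pays more than $w$.
\end{enumerate}
\end{definition}

A citizen can thus pass for anyone poorer at no cost. Her payment and the use of revenue may depend on everybody's messages.

\subsection{Compliance under universalization}

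A strategy $\gamma$ assigns to each income $w$, measurably, a lottery over $M(w)$.

\begin{definition}[Homo Moralis utility]\label{def:hm}
Let $\kappa\in[0,1]$. When the others use $\gamma$, citizen 1's utility from $\gamma'$ is
\[
U^{(\kappa)}(\gamma',\gamma)=\E[V-x_1],
\]
computed as if she used $\gamma'$ and each other citizen independently used $\gamma'$ with probability $\kappa$ and $\gamma$ otherwise. The expectation includes her own income, and the constant $\mu$ is omitted.
\end{definition}

\section{Fiscal capacity without enforcement}\label{sec:capacity}

\subsection{Game form and equilibrium concept}

The elite commits to a contract. Citizens then send messages simultaneously, and the contract is executed. An \emph{equilibrium} is a strategy $\gamma$ that maximizes $U^{(\kappa)}(\cdot,\gamma)$ over all strategies.

Consider a sequence of economies with fixed $F$, $\alpha$ and $\sigma$, morality $\kappa_n$, and $\lambda_n=\kappa_n\sqrt n$. Define \emph{fiscal capacity} and \emph{maximal surplus} by
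\[
T_n=\sup\E X,\qquad W_n=\sup\E[V-X],
\]
where the suprema run over all contracts and their equilibria. Our main upper bounds come from one inequality.

\begin{lemma}[Moral incentive constraint]\label{lem:cov}
Let $\psi$ be bounded and nondecreasing with $\E\psi(w)=0$. Put $\psi_i=\psi(w_i)$ and $\Psi=\sum_i\psi_i$. Every equilibrium of every contract satisfies
\begin{equation}\label{eq:cov}
(1-\kappa)\,\E[(x_1-V)\psi_1]\ \le\ \kappa\,\E[(V-X)\Psi].
\end{equation}
\end{lemma}

The left side measures how much more the rich pay than the poor, net of benefits. The right side measures how strongly the common surplus responds to aggregate income. Since $\Psi$ is of order $\sqrt n$, the right side is at most of order $\lambda$.

\subsection{The square-root law}

\begin{theorem}[Square-root law]\label{thm:law}
Under Assumption~\ref{ass} and Definition~\ref{def:hm}, the following hold for every sequence $\kappa_n\in[0,1]$.
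\begin{enumerate}
\item \textbf{No state.} $T_n\to0$ if and only if $\lambda_n\to0$.
\item \textbf{First best.} $W_n\to(\alpha-1)\mu$ if and only if $\lambda_n\to\infty$. In that case $T_n\to\mu$.
\item \textbf{Exact loss.} If $\lambda_n\to\infty$ and $\limsup\kappa_n\alpha<1$, then
\begin{equation}\label{eq:rate}
(\alpha-1)\mu-W_n=(1+o(1))\,\frac{(1-\kappa_n\alpha)\,\varsigma}{\lambda_n\sqrt{2\log\lambda_n}}.
\end{equation}
\end{enumerate}
\end{theorem}

A citizen imagines about $\kappa n$ followers. The theorem says that efficiency requires this number to be large relative to $\sqrt n$. Their share of the population may tend to zero.

For fixed $\kappa$, the denominator in \eqref{eq:rate} is asymptotic to $\kappa\sqrt{n\log n}$. The factor $1-\kappa\alpha$ is the net temptation to evade that also appears in the formula of \citet{munoz2025}. Under a proportional tax without enforcement, it drives revenue to zero. Under the best contract, it only scales a vanishing loss.

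The positive results use the following contracts.

\begin{definition}[Pledge contract]\label{def:pledge}
Fix a ceiling $\tau$, a provision point $R>0$ and a spending share $g$. Citizen $i$ deposits $m_i\in[0,\min\{w_i,\tau\}]$. Let $A$ be the average deposit. The budget passes with probability
\[
q(A)=\min\{1,\ n^{3/4}(A-R)^+\}.
\]
If it fails, all deposits are returned. If it passes, $G=gX$ and citizen $i$ pays $m_i$ (\emph{no rebate}) or $m_iR/A$ (\emph{with rebate}).
\end{definition}

A single citizen is almost never pivotal in such a contract. A rule of concealment is pivotal, however, once $\kappa n$ others are imagined to follow it. The narrow band of randomization above $R$ ensures that even very small concealments raise the risk of failure.

\subsection{The Laffer curve in the critical window}

A \emph{levy} $(R,g)$ is any contract in which $X\in\{0,R\}$ and $G=gX$. The elite fixes a revenue target and a spending share, while the messages, the acceptance rule and the apportionment of the tax are unrestricted. Let $p_n(R,g)$ be the supremum of $\Pr(X=R)$ over levies $(R,g)$ and their equilibria.

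For $R\in(0,\mu)$, let $\tau(R)$ be the unique solution of $\E\min\{w,\tau\}=R$. Let $D(R)>0$ be the standard deviation of $\min\{w,\tau(R)\}$. Let $\Phi$ be the standard normal distribution function and put $h=\Phi'/\Phi$. The function $h$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$.

\begin{theorem}[Moral Laffer curve]\label{thm:levy}
Under Assumption~\ref{ass} and Definition~\ref{def:hm}, fix $R\in(0,\mu)$ and $g$ with $\varphi(g)>1$. If $\lambda_n\to\lambda\in(0,\infty)$, then
\begin{equation}\label{eq:laffer}
p_n(R,g)\ \to\ \Phi(a),\qquad\text{where}\quad h(a)=\frac{D(R)}{\lambda\,[\varphi(g)-1]\,R}.
\end{equation}
If $\lambda_n\to0$, the limit is $0$. If $\lambda_n\to\infty$, it is $1$. The positive limits are approached by pledge contracts with rebate and ceilings tending to $\tau(R)$.
\end{theorem}

The limiting Laffer curve is $R\mapsto R\,\Phi(a)$. The citizens' net return $\varphi(g)-1$ is what they lose if the budget fails, so diverting revenue makes the levy harder to raise. The ceiling is optimal because capped income is the least dispersed way to raise $R$, and dispersion is the noise behind which evasion hides.

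For example, let income be uniform on $[0,1]$, with $R=3/8$ and $\varphi(g)=1.5$. The ceiling is $1/2$. Formula \eqref{eq:laffer} gives passage probabilities of about $0.46$, $0.84$ and $0.96$ at $\lambda=1$, $3$ and $10$. With $10^8$ citizens, $\lambda=10$ corresponds to $\kappa=0.001$.

\begin{corollary}[Inequality]\label{cor:ineq}
Among distributions satisfying Assumption~\ref{ass}, a mean-preserving spread of income weakly lowers the limit in \eqref{eq:laffer} at every $R$.
\end{corollary}

\subsection{The elite's problem}

Let $\Pi_n$ be the supremum of the elite's expected payoff over all contracts and equilibria. Let $g_0=(1-s)/(\alpha-s)$ be the spending share at which citizens break even, so that $\varphi(g_0)=1$.

\begin{proposition}[Elite's allocation]\label{prop:elite}
Under Assumption~\ref{ass} and Definition~\ref{def:hm}, if $\lambda_n\to\infty$, then
\[
\Pi_n\to\mu\max\{\alpha_E,\ \alpha_Eg_0+\theta(1-g_0)\}.
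\]
If moreover $\alpha_E<\theta$, every asymptotically optimal sequence of contracts and equilibria has $\E X\to\mu$, $\E G\to g_0\mu$ and $\E[V-X]\to0$.
\end{proposition}

Morality forces even an elite with no taste for the public good to provide it. But an elite that prefers rents and designs the contract keeps the whole surplus in the limit. High fiscal capacity need not benefit citizens.

\section{Robustness and extensions}\label{sec:ext}

\subsection{Labor supply and general private information}

Let types $\omega_i$ now be i.i.d.\ on a finite set $\Omega$, with probabilities $f(\omega)>0$. A bundle $y$ gives bounded utility $u(y,\omega)$ and uses $\rho(y)$ units of resources. A profile of bundles is feasible if $\sum_i\rho(y_i)\le0$. There is an autarky option $y_0$ with $\rho(y_0)=0$.

A contract maps messages symmetrically to lotteries over feasible profiles, and every message is available to every type. Definition~\ref{def:hm} applies with $u(y_1,\omega_1)$ in place of $V-x_1$. An allocation rule $y(\cdot)$ is \emph{attainable} if there are contracts and equilibria, one for each $n$, with $\Pr(y_1=y(\omega_1))\to1$.

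Write $\Gamma(\omega,\omega')=u(y(\omega'),\omega)-u(y(\omega),\omega)$ for the gain from misreporting. The rule is \emph{incentive compatible} if $\Gamma\le0$. It is \emph{cyclically monotone} if $\Gamma$ has a nonpositive sum around every cycle of two or more distinct types, and \emph{strictly} so if all these sums are negative.

\begin{theorem}[Attainable allocations]\label{thm:general}
In this finite-type economy:
\begin{enumerate}
\item Every attainable rule is cyclically monotone.
\item If $\liminf\lambda_n<\infty$, every attainable rule is incentive compatible.
\item If $\lambda_n\to\infty$, every strictly cyclically monotone rule with $\E\rho(y(\omega))<0$ and $\E u(y(\omega),\omega)>\E u(y_0,\omega)$ is attainable.
\end{enumerate}
\end{theorem}

Above the threshold, a lie matters only if it would go unnoticed when universalized. Such lies permute reports without changing their distribution, and cyclical monotonicity makes them unprofitable.

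To apply the theorem, let $\omega>0$ be productivity, with at least two levels. A bundle consists of consumption $z$ and earnings $w$ in compact intervals, with $\rho=z-w$ and $u=v(z)-H(w/\omega)$. Both $v$ and $H$ are differentiable and strictly increasing, $v$ is strictly concave, and $H$ is strictly convex. Under autarky a citizen chooses her earnings optimally and consumes them. The utilitarian first best maximizes $\E u$ subject to $\E\rho\le0$. Assume that it is interior. It then gives everyone the same consumption.

\begin{corollary}[Redistribution without distortion]\label{cor:mirrlees}
For all sufficiently small $\varepsilon>0$, the first-best rule with consumption reduced by $\varepsilon$ is attainable if and only if $\kappa_n\sqrt n\to\infty$.
\end{corollary}

\subsection{All-or-nothing universalization}

Return to the baseline economy. Suppose that in the thought experiment all other citizens adopt $\gamma'$ together with probability $\kappa$, and none does otherwise. This is the convex combination in Definition~2.1 of \citet{munoz2025}.

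\begin{proposition}[All-or-nothing universalization]\label{prop:allornothing}
Under Assumption~\ref{ass} and these preferences, $T_n\to0$ for every fixed $\kappa<1/\alpha$.
\end{proposition}

Such a citizen gives weight $1-\kappa$ to a world in which she evades alone. No contract can deter evasion in that world. Two preferences that linear policies cannot tell apart thus have opposite implications for a state without enforcement.

\section{Discussion}\label{sec:disc}

\paragraph*{Small morality in large societies}
A degree of morality near zero is not by itself an objection to a moral theory of taxation. What matters is how it scales with the population. A process that yields a bounded number of imagined followers, so that $\kappa_n=O(1/n)$, cannot support a large state. One that yields $\kappa_n=n^{-1/3}$ can support the first best in the limit.

\paragraph*{Scope}
The elite can commit, and the results concern the best symmetric equilibrium. We do not claim uniqueness. Citizens share one $\kappa$ and evaluate rules before learning their types, so a rich citizen may pay more than the public good is worth to her. The distribution $F$ is known, which excludes aggregate shocks that remain large as $n$ grows. Finally, the exact formula for finite $\lambda$ covers levies only. For unrestricted contracts and $\lambda\in(0,\infty)$, we show that revenue stays bounded away from zero and surplus stays bounded away from the first best, but we do not determine their limits.

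\section{Conclusion}\label{sec:concl}

Can universalization create fiscal capacity where there is no coercion? When citizens imagine independent followers and the elite can commit, it can, and the required degree of morality falls with the square root of the population. The institution that achieves this makes the budget conditional on aggregate compliance. The same threshold governs redistribution when productivity is hidden.

\paragraph*{Directions for future research}
Two questions seem most pressing. One is how the law changes when morality is heterogeneous and private, since citizens would then imagine different aggregates even in equilibrium. The other is whether reputation can replace the elite's commitment to return the deposits.

\appendix
\section{Proofs}

We often drop the index on $\kappa_n$ and $\lambda_n$. Error terms are uniform over the contracts, equilibria and deviations under consideration. A citizen \emph{acts as} type $w'$ if she draws her message from the equilibrium lottery of $w'$. By symmetry, in equilibrium,
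\[
\E[x_1\Psi]=\E[X\Psi],\qquad \E[V\psi_1]=\E[V\Psi]/n .
\]

\subsection{Proof of Lemma~\ref{lem:cov}}

Take a small $\varepsilon>0$ and consider this deviation. A citizen with income $w$ draws an independent $w'\sim F$. She acts as $w'$ with probability $\varepsilon(\psi(w)-\psi(w'))^+$ and as $w$ otherwise. This is feasible because $\psi(w)>\psi(w')$ implies $w'<w$.

The income that she enacts has, at the point $y$, the following density with respect to $F$:
\[
1-\varepsilon\,\E(\psi(y)-\psi(w))^++\varepsilon\,\E(\psi(w)-\psi(y))^+=1-\varepsilon\psi(y).
\]
In her thought experiment, each other citizen's enacted income has density $1-\kappa\varepsilon\psi$. Outcomes depend only on messages, so her utility is
\[
\E\Big[(V-x_1)(1-\varepsilon\psi_1)\prod_{j\ge2}(1-\kappa\varepsilon\psi_j)\Big],
\]
with the expectation taken under equilibrium play. The derivative at $\varepsilon=0$ must be nonpositive. Hence $\E[(V-x_1)((1-\kappa)\psi_1+\kappa\Psi)]\ge0$, which is \eqref{eq:cov} by symmetry. \qed

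\subsection{Equilibria of pledge contracts}

We use Cram\'er's moderate deviation theorem in the following uniform form; see \citet[Chapter VIII]{petrov1975} and \citet{chen2013}. Fix $K,v_0>0$. Let $Z_N$ be the standardized sum of $N$ i.i.d.\ variables in $[0,\bar w]$ with variance at least $v_0$. Then, for large $N$ and $|x|\le K\sqrt{\log N}$,
\begin{equation}\label{eq:cramer}
|\Pr(Z_N>x)-\Phi(-x)|\le C\,(1+|x|^3)\,N^{-1/2}\,\Phi(-|x|),
\end{equation}
where $C$ depends only on $K$, $v_0$ and $\bar w$.

\begin{lemma}[Full pledging]\label{lem:pledge}
Fix $g$ with $\varphi=\varphi(g)>1$. Let $\tau_n\le\bar w$ be ceilings bounded away from zero, and let $\mu_n$ and $D_n$ be the mean and standard deviation of $\min\{w,\tau_n\}$. Set
\[
R_n=\mu_n-a_nD_n/\sqrt n,\qquad\text{where } -K\le a_n\le K\sqrt{\log n}
\]
for some constant $K$. Put $\chi=0$ for the contract with rebate and $\chi=1$ for the one without. Suppose that $\limsup\chi\kappa_n\varphi<1$ and that, for some $\varepsilon>0$ and all large $n$,
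\begin{equation}\label{eq:suff}
\lambda_n(\varphi-1)\,\mu_n\,h(a_n)/D_n\ \ge\ (1+\varepsilon)(1-\chi\kappa_n\varphi).
\end{equation}
Then, for large $n$, depositing $\min\{w,\tau_n\}$ is an equilibrium of the pledge contract $(\tau_n,R_n,g)$. The budget fails with probability $(1+o(1))\Phi(-a_n)$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass}, $\mu_n$ and $D_n$ are bounded away from zero. Also $R_n=\mu_n+o(1)$.

\emph{Step 1: Payoffs and deviations.}
A citizen who deposits $m$ when the average is $A$ receives $u(m,A)=q(A)B(m,A)$. Here $B=\varphi A-m$ without rebate and $B=\varphi R_n-mR_n/A$ with rebate. For $A\ge R_n$,
\[
-\bar w\le B\le\varphi\bar w,\qquad \partial_mB\ge-1,\qquad \partial_AB\ge\chi\varphi .
\]
We take $q'$ to be $n^{3/4}$ on $(R_n,R_n+n^{-3/4}]$ and zero elsewhere. On that interval, $B=\varphi\mu_n-m+o(1)$.

Any deviation replaces the prescribed deposit $P=\min\{w,\tau_n\}$ by some $Y\le P$. Let $d=\E(P-Y)$, and assume $d>0$, since otherwise nothing changes. For $t\in[0,1]$, let $\mathcal U(t)$ be the utility from using the deviation with probability $t$. In the corresponding thought experiment, each other citizen uses it with probability $\kappa t$. We must show that $\mathcal U(1)\le\mathcal U(0)$. Put
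\[
a(t)=a_n-\lambda td/D_n .
\]

\emph{Step 2: Normal approximation.}
Suppose that $a(1)\ge-\sqrt{\log n}$. Then $|a(t)|=O(\sqrt{\log n})$ and $\kappa td=O(\sqrt{\log n/n})$. The other citizens' deposits have mean $\mu_n-\kappa td$ and variance $D_n^2+O(\kappa td)$.

Fix any values of $m_1$ and $m_2$, and let $r\in[0,n^{-3/4}]$. The event $A>R_n+r$ says that the standardized sum of $m_3,\dots,m_n$ exceeds
\[
-a(t)+r\sqrt n/D_n+O(n^{-1/2}\log n).
\]
The density $\Phi'$ varies by a factor $1+o(1)$ within distance $O(n^{-1/4})$ of $a(t)$. So \eqref{eq:cramer} gives
\[
\Pr(A>R_n+r)=\Phi\big(a(t)-r\sqrt n/D_n\big)+O\big(n^{-1/2}(\log n)^{3/2}\,\Phi'(a(t))\big).
\]
Apply this at $r=0$ and at $r=n^{-3/4}$. Conditionally on $m_1$ and $m_2$, we obtain
\begin{align}
\E q(A)&=\Phi(a(t))+O\big(n^{-1/4}\Phi'(a(t))\big),\label{eq:q}\\
\E q'(A)&=(1+o(1))\,\sqrt n\,\Phi'(a(t))/D_n.\label{eq:qprime}
\end{align}
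Since $\Phi'(x)\le C(1+|x|)\Phi(-|x|)$, the error in \eqref{eq:q} is negligible relative to both $\Phi(a(t))$ and $\Phi(-a(t))$. Taking $d=0$ gives the stated probability of failure.

\emph{Step 3: Small deviations.}
Continue to assume $a(1)\ge-\sqrt{\log n}$. The function $\mathcal U$ is a polynomial in $t$, and $u$ is Lipschitz. The product rule gives
\[
\mathcal U'(t)=-\E\int_{Y_1}^{P_1}\Big(\partial_mu+\frac{\partial_Au}{n}\Big)dm_1
-\kappa\,\frac{n-1}{n}\,\E\int_{Y_2}^{P_2}\partial_Au\;dm_2,
\]
where $u$ is evaluated at $(m_1,A)$ and the deposits not being integrated have their time-$t$ laws.

We have $-\partial_mu\le q$ and $-\partial_Au\le\bar w\,q'$. By \eqref{eq:q} and \eqref{eq:qprime}, the first term is at most $(1+o(1))\,d\,\Phi(a(t))$.

In the second term, $\partial_Au\ge q'B+\chi\varphi q$. The deposit $m_1$ is independent of $(P_2,Y_2)$ and has mean at most $\mu_n$. The second term is therefore at most
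\[
-(1-o(1))\,\kappa d\,\Big[(\varphi-1)\mu_n\,\frac{\sqrt n\,\Phi'(a(t))}{D_n}+\chi\varphi\,\Phi(a(t))\Big].
\]
Adding the two bounds,
\[
\frac{\mathcal U'(t)}{d\,\Phi(a(t))}\le 1-\chi\kappa\varphi+o(1)-(1-o(1))\,\frac{\lambda(\varphi-1)\mu_n\,h(a(t))}{D_n}.
\]
Because $h(a(t))\ge h(a_n)$, condition \eqref{eq:suff} makes the right side negative for large $n$, uniformly in $t$ and in the deviation. Hence $\mathcal U(1)<\mathcal U(0)$.

\emph{Step 4: Large deviations.}
Suppose that $a(1)<-\sqrt{\log n}$. At $t=1$, the mean of $A$ is at most $R_n-D_n\sqrt{\log n/n}+O(1/n)$, and its variance is $O(1/n)$. By Chebyshev's inequality, the budget passes with probability $O(1/\log n)$. Thus $\mathcal U(1)\le o(1)$. On the other hand,
\[
\mathcal U(0)=(\varphi-1)\E X\ge(1-o(1))(\varphi-1)R_n\Phi(-K),
\]
which is bounded away from zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:levy}}

Write $\varphi=\varphi(g)$, $\tau=\tau(R)$, $D=D(R)$ and $P=\min\{w,\tau\}$.

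\emph{Upper bound.}
Suppose $\lambda_n\to\lambda<\infty$, so that $\kappa_n\to0$. Take any sequence of levies and equilibria. Let $e$ be the indicator of $X=R$, and pass to a subsequence along which $\E e\to p$. We may assume $p>0$.

Apply Lemma~\ref{lem:cov} with $\psi=P-R=(\tau-R)-(\tau-w)^+$, and put $Z=\Psi/(D\sqrt n)$. Since $V=\varphi Re$,
\begin{equation}\label{eq:levyic}
(1-\kappa)\E[x_1\psi_1]\le\lambda_n(\varphi-1)RD\,\E[eZ]+O(n^{-1/2}).
\end{equation}
Let $k(w)=w(\tau-w)^+$. Then $\E k(w)=\E[P(\tau-P)]=\tau R-R^2-D^2$. By symmetry,
\[
\E[e\,k(w_1)]=\E\Big[e\,\frac1n\sum_ik(w_i)\Big]=\E e\cdot\E k(w)+O(n^{-1/2}).
\]
Using $0\le x_1\le w_1e$ and $\E x_1=R\,\E e$, we get
\[
\E[x_1\psi_1]\ge(\tau-R)R\,\E e-\E[e\,k(w_1)]=D^2\,\E e-O(n^{-1/2}).
\]

If $p=1$, then $\E[eZ]=-\E[(1-e)Z]\to0$ by the Cauchy--Schwarz inequality. This contradicts \eqref{eq:levyic}. So $p=\Phi(a')$ for some real $a'$. The central limit theorem and $\E Z^2=1$ give
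\[
\E[eZ]\le\E(Z+a')^+-a'\,\E e\ \longrightarrow\ \Phi'(a').
\]
Taking limits in \eqref{eq:levyic} yields $D\le\lambda(\varphi-1)R\,h(a')$. This is impossible if $\lambda=0$, and it implies $a'\le a$ otherwise.

\emph{Lower bound.}
Let $\lambda\in(0,\infty]$. Fix any $a'<a$, or any real $a'$ if $\lambda=\infty$. The map $\tau'\mapsto\E\min\{w,\tau'\}$ is continuous and strictly increasing on $[0,\bar w]$. By the intermediate value theorem, for large $n$ there are ceilings $\tau_n\to\tau$ with $\mu_n-a'D_n/\sqrt n=R$.

The pledge contract $(\tau_n,R,g)$ with rebate is a levy. It satisfies \eqref{eq:suff} with $a_n=a'$ and $\chi=0$. By Lemma~\ref{lem:pledge}, $\liminf p_n(R,g)\ge\Phi(a')$. Now let $a'$ increase to $a$, or to infinity. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

\emph{Part 1.}
Fix $b>0$, so that $F(b)>0$. Take $\psi=\mathbf 1\{w>b\}-(1-F(b))$. Then
\[
\E[x_1\psi_1]=F(b)\,\E X-\E[x_1\mathbf 1\{w_1\le b\}]\ge F(b)(\E X-b).
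\]
Both $|V|$ and $|V-X|$ are at most $\alpha\bar w$, and $\E|\Psi|\le\sqrt{nF(b)}$. For $\kappa_n<1$, Lemma~\ref{lem:cov} gives
\[
T_n\le b+\frac{\alpha\bar w\,(\lambda_n+n^{-1/2})}{(1-\kappa_n)\sqrt{F(b)}}.
\]
Since $b$ is arbitrary, $\lambda_n\to0$ implies $T_n\to0$. Conversely, suppose a subsequence of $\lambda_n$ has a limit in $(0,\infty]$. Theorem~\ref{thm:levy} with $g=1$ bounds $T_n$ away from zero along it.

\emph{A bound on the loss.}
Let $\hat w=\frac1n\sum_iw_i$. In any equilibrium, define
\[
L=(\alpha-1)\hat w-(V-X),\qquad \ell=\E L=(\alpha-1)\mu-\E[V-X].
\]
Since $0\le V\le\alpha X$, we have $0\le(\alpha-1)(\hat w-X)\le L\le\alpha\bar w$. In particular, $\E(w_1-x_1)=\E(\hat w-X)=O(\ell)$.

Take $\psi=w-\mu$, and note that $V=\alpha\hat w-L-(\hat w-X)$. Then
\begin{gather*}
\E[x_1\psi_1]=\varsigma^2+O(\ell),\qquad \E[V\psi_1]=\alpha\varsigma^2/n+O(\ell),\\
\E[(V-X)\Psi]=(\alpha-1)\varsigma^2-\E[L\Psi].
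\end{gather*}
With $Z=-\Psi/(\varsigma\sqrt n)$, Lemma~\ref{lem:cov} becomes
\begin{equation}\label{eq:loss}
(1-\kappa\alpha)\,\varsigma\le\lambda\,\E[LZ]+O(\ell+1/n).
\end{equation}

\emph{Part 2.}
Suppose $\lambda_n$ is bounded along a subsequence, so that $\kappa_n\to0$ along it. Since $\E[LZ]\le\sqrt{\E L^2}\le\sqrt{\alpha\bar w\ell}$, inequality \eqref{eq:loss} bounds $\ell$ away from zero there.

If instead $\lambda_n\to\infty$, Theorem~\ref{thm:levy} with $g=1$ gives $\liminf W_n\ge(\alpha-1)R$ for every $R<\mu$. Both limits follow from $W_n\le(\alpha-1)T_n\le(\alpha-1)\mu$.

\emph{Part 3: the loss is at least \eqref{eq:rate}.}
Put $z=\sqrt{2\log\lambda}$, so that $z\le\sqrt{\log n}$. Incomes are bounded, so $\log\E e^{zZ}=z^2/2+O(z^3/\sqrt n)$. Using $(Z-z)^+\le e^{z(Z-z)}/z$, we obtain
\[
\E[LZ]\le z\ell+\alpha\bar w\,\E(Z-z)^+\le z\ell+O\big(1/(\lambda z)\big).
\]
Substituting into \eqref{eq:loss} gives $(1-\kappa\alpha)\varsigma-o(1)\le\ell\,(\lambda z+O(1))$. This is the required bound, because $1-\kappa\alpha$ is bounded away from zero.

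\emph{Part 3: the loss is at most \eqref{eq:rate}.}
Fix $\varepsilon>0$. Use the pledge contract without rebate, with $\tau_n=\bar w$ and $g=1$. Choose $a_n$ so that \eqref{eq:suff} is an equality:
\[
h(a_n)=\frac{(1+\varepsilon)(1-\kappa\alpha)\,\varsigma}{\lambda(\alpha-1)\mu}.
\]
Then $a_n\sim\sqrt{2\log\lambda}$ and $\Phi(-a_n)\sim h(a_n)/a_n$, and Lemma~\ref{lem:pledge} applies. The budget can fail only when $A\le\mu+o(1)$. The loss is therefore
\[
(\alpha-1)\E[(1-q(A))A]\le(1+o(1))(\alpha-1)\mu\,\Phi(-a_n)
=(1+\varepsilon+o(1))\frac{(1-\kappa\alpha)\varsigma}{\lambda\sqrt{2\log\lambda}}.
\]
Let $\varepsilon\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:ineq}}

Let $P=\min\{w,\tau(R)\}$, and let $x\le w$ be any bounded random variable with mean $R$. Then
\[
\operatorname{Cov}(x,P)-D(R)^2=\E[(x-P)(P-\tau(R))]\ge0,
\]
because $P<\tau(R)$ implies $P=w\ge x$. By the Cauchy--Schwarz inequality, $x$ has standard deviation at least $D(R)$.

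Couple the more dispersed income $w'$ with $w$ so that $\E[w'\mid w]=w$. Let $P'$ be $w'$ capped to have mean $R$. Then $x=\E[P'\mid w]$ satisfies $x\le w$, has mean $R$, and has variance at most that of $P'$. So the spread weakly raises $D(R)$, which weakly lowers $a$. \qed

\subsection{Proof of Proposition~\ref{prop:elite}}

Fix $b>0$. Consider the deviation in which every type above $b$ acts as an independent draw from $F$ conditioned on $[0,b]$. The deviator pays at most $b$, and $V\ge0$. Since $b$ is arbitrary, every equilibrium satisfies
\[
0\le\E[V-X]=(\alpha-s)(\E G-g_0\E X).
\]
Thus $g_0\E X\le\E G\le\E X\le\mu$, which gives the upper bound on $\Pi_n$. Theorem~\ref{thm:levy} gives the lower bound, with $R\uparrow\mu$ and either $g=1$ or $g\downarrow g_0$.

The elite's expected payoff can be written as
\[
[\alpha_Eg_0+\theta(1-g_0)]\,\E X-(\theta-\alpha_E)(\E G-g_0\E X).
\]
If $\alpha_E<\theta$, it reaches the stated limit only if $\E X\to\mu$ and $\E G-g_0\E X\to0$. \qed

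\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Part 1.}
Take a cycle of distinct types and put $\varepsilon=\min f$. Let each type $\omega$ on the cycle act as its successor with probability $\varepsilon/f(\omega)$. Enacted types still have law $f$, both for the deviator and in her thought experiment. She therefore receives the bundle of her enacted type with probability tending to one. Her gain converges to $\varepsilon$ times the sum of $\Gamma$ around the cycle, so that sum is nonpositive.

\emph{Part 2.}
Pass to a subsequence along which $\lambda_n$ is bounded. Let type $\omega$ act as $\omega'$, with all other types unchanged. Her enacted type has density $1+\psi$ with respect to $f$, for some fixed $\psi$ of mean zero. The others' enacted types have density $1+\kappa\psi$. The likelihood ratio of the enacted profile has second moment
\[
(1+\E\psi^2)(1+\kappa^2\E\psi^2)^{n-1}\le(1+\E\psi^2)\exp(\lambda_n^2\,\E\psi^2),
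\]
which is bounded. By the Cauchy--Schwarz inequality, she still receives the bundle of her enacted type with probability tending to one. Her gain converges to $f(\omega)\Gamma(\omega,\omega')$, so $\Gamma(\omega,\omega')\le0$.

\emph{Part 3: the contract.}
For small $\eta>0$, the weights $\Gamma(\omega,\omega')+\eta$ on pairs of distinct types have nonpositive sums around all cycles. Let $\psi(\omega)$ be the largest total weight of a path starting at $\omega$, allowing the empty path. Subtract a constant so that $\E\psi(\omega)=0$. Then
\begin{equation}\label{eq:potential}
\Gamma(\omega,\omega')+\eta\le\psi(\omega)-\psi(\omega')\qquad(\omega'\ne\omega).
\end{equation}
Put $N(\omega,m)=u(y(m),\omega)-u(y_0,\omega)$. By hypothesis, $S=\E N(\omega,\omega)>0$ and $\rho_0=\E\rho(y(\omega))<0$.

Fix $\delta\in(0,1)$. Choose a smooth, compactly supported $q:\mathbb R\to[0,1]$ with $q(\xi)\le(1-\delta)e^{\xi/S}$ everywhere and equality near zero. Choose a Lipschitz $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\rho_0/2]$ and to $0$ on $[0,\infty)$.

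Citizens report types $m_i\in\Omega$. With probability
\[
Q=q(\Xi)\;\zeta\Big(\frac1n\sum_i\rho(y(m_i))\Big),\qquad \Xi=\frac1{\kappa n}\sum_i\psi(m_i),
\]
each citizen receives $y(m_i)$. Otherwise all receive $y_0$. This contract is feasible. Up to a constant, utility is $\E[Q\,N(\omega_1,m_1)]$. A single report changes $Q$ by $O(1/(\kappa n))=o(1)$.

\emph{Part 3: deviations.}
Let a deviation report $\omega'$ when the type is $\omega$. Put
\[
\beta=\Pr(\omega'\ne\omega),\qquad \xi=\E[\psi(\omega')-\psi(\omega)],\qquad \bar\Gamma=\E\Gamma(\omega,\omega').
\]
Both $\xi$ and $\bar\Gamma$ are $O(\beta)$, and \eqref{eq:potential} gives $\bar\Gamma\le-\xi-\eta\beta$.

Let $\mathcal U(t)$ be the utility from using the deviation with probability $t$. Conditionally on any reports of citizens 1 and 2, the variable $\Xi$ has mean $t\xi+O(1/(\kappa n))$ and variance $O(\lambda^{-2})$. So $\Xi-t\xi\to0$ in $L^2$, uniformly. It follows that $\mathcal U(0)\to(1-\delta)S$ and
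\begin{align*}
\mathcal U(1)&\le q(\xi)(S+\bar\Gamma)^++o(1)\\
&\le(1-\delta)e^{\xi/S}(S-\xi-\eta\beta)^++o(1)
\le(1-\delta)S\,e^{-\eta\beta/S}+o(1).
\end{align*}
For any fixed $\beta_0>0$, all deviations with $\beta\ge\beta_0$ are therefore unprofitable when $n$ is large.

Now let $0<\beta<\beta_0$. Take $\beta_0$ so small that the mean resource use of a report stays below $3\rho_0/4$. By the product rule, $\mathcal U'(t)$ is the effect of switching citizen 1 from $\omega_1$ to $\omega_1'$, plus $\kappa(n-1)$ times the effect of switching citizen 2. Each switch changes a report only with probability $\beta$.

By Hoeffding's inequality, $\zeta=1$ outside an event of exponentially small probability, whatever citizens 1 and 2 report. Replacing $\zeta$ by $1$ thus changes $\mathcal U'(t)$ by $o(1)\beta$. The first effect is then $q(t\xi)\bar\Gamma+o(1)\beta$. For the second, a Taylor expansion of $q$ with step $[\psi(\omega_2')-\psi(\omega_2)]/(\kappa n)$ gives $q'(t\xi)\,\xi\,(S+t\bar\Gamma)+o(1)\beta$.

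Since $q(0)=1-\delta$ and $q'(0)=(1-\delta)/S$,
\[
\mathcal U'(t)=(1-\delta)(\bar\Gamma+\xi)+O(\beta^2)+o(1)\beta
\le-\beta\,[(1-\delta)\eta-C\beta-o(1)],
\]
where $C$ does not depend on $n$ or on the deviation. This is negative for $\beta_0$ small and $n$ large.

Truthful reporting is thus an equilibrium for all large $n$, and $\E Q\to1-\delta$. Letting $\delta$ tend to zero slowly enough with $n$ proves attainability. \qed

\subsection{Proof of Corollary~\ref{cor:mirrlees}}

At the interior first best, consumption is a constant $z^*$ and earnings solve $H'(w/\omega)=\omega v'(z^*)$. Earnings are therefore strictly increasing in $\omega$. The function $-H(w/\omega)$ has strictly increasing differences in $(w,\omega)$, so any nontrivial permutation of these earnings among types lowers the sum of utilities. Hence the rule is strictly cyclically monotone. It is not incentive compatible, because every type prefers lower earnings at the same consumption. Both properties survive a uniform cut in consumption.

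The first best is the unique maximizer of a strictly concave problem, and autarky is a different feasible allocation. A small cut $\varepsilon$ therefore leaves the rule strictly better than autarky and gives $\E\rho=-\varepsilon$. Parts 2 and 3 of Theorem~\ref{thm:general} complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:allornothing}}

Use the deviation from the proof of Proposition~\ref{prop:elite}. The deviator pays at most $b$. Her enacted income has density $1+\psi$, where $\psi=\mathbf 1\{w\le b\}/F(b)-1$. When nobody follows her, her expected benefit is
\[
\E[V(1+\psi_1)]=\E V+\E[V\Psi]/n\ge\E V-\alpha\bar w/\sqrt{nF(b)}.
\]
When everybody follows her, it is nonnegative. Equilibrium requires
\[
(1-\kappa)\E V-b-\alpha\bar w/\sqrt{nF(b)}\le\E V-\E X .
\]
Since $V\le\alpha X$, this gives $(1-\kappa\alpha)\E X\le b+\alpha\bar w/\sqrt{nF(b)}$. Let $n\to\infty$ and then $b\to0$. \qed

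\end{document}
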